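# Measuring the Shared Corpus Under an Isolation Cap: The Optimal Design and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Content exploration pays off partly through a corpus that all viewers share. One-sided experiments cancel that effect. Co-diverted experiments keep it, but they isolate users, and a platform may allow only weeks of isolation while the corpus needs months to settle. We determine what can be learned under such a cap, in a model with hidden states, nonlinear behavior, and feedback between creators and viewers.

For every isolation budget, one design is minimax optimal among all adaptive experiments up to an absolute constant. It treats users without isolating them, spreads the budget evenly over a final window at several intensities, and extrapolates to full isolation. We give a necessary and sufficient condition for a fixed budget to identify the long-run effect. Geometrically decaying influence satisfies it, however small the budget and however slow the corpus. In that case, isolating for a fraction $x$ of the usual horizon raises the sample size for accuracy $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-(2+o(1))/h(x)}$, where $h$ is a harmonic measure in an explicit ellipse. The same budget spent in one spell can leave the sign unidentified at every sample size.

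## 1 Introduction

Short-video platforms give new videos their first views through exploration. Those views change what creators post, and the posts change the corpus available to future viewers. Shen et al. [1] measure the first two links with ablations lasting eight months and a year. The last link requires *co-diversion*, which confines matched groups of creators and viewers to separate cells.

Isolation is costly [2], and the platform in [1] limits it to three weeks. Shen et al. show that $t$ periods express at most a fraction $\omega t$ of the corpus effect when the corpus turns over at rate $\omega$. Their probe cannot sign the long-run effect. They conclude that it takes co-diversion on the timescale of the corpus.

That argument concerns a schedule in which treatment and isolation begin together and isolation is complete. A platform has other schedules. It can run one-sided treatments for months, isolate late, or isolate a fraction of requests. We ask what the best schedule achieves when each user's total isolation is capped and calendar time is free. There are three main results.

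1. **Optimal design.** We find the minimax error over all adaptive experiments, within absolute constants, and a nonadaptive design that attains it (Theorem 1). In the model of [1], one isolated period suffices. With slow feedback through the audience, a single spell can fail at every sample size (Proposition 2).
2. **Identification threshold.** Let $a(j)$ bound the probability that an outcome depends on at least $j$ encounters between creators and viewers. When memory is unbounded, a fixed budget identifies the long-run effect exactly when $\sum_j j^{-3/2}\sqrt{\log(1/a(j))}=\infty$ (Theorem 2).
3. **Price in sample size.** For geometric tails we find the exact exponent at which sample size replaces isolation (Theorem 3).

The corpus still needs calendar time to settle, as [1] shows. Users need not be isolated during that time.

## 2 Related Work

**Two-Sided Experiments.** Johari et al. [3] analyze the bias of one-sided randomization in marketplaces. Su et al. [4] use co-diversion to connect exploration to corpus growth. Wager and Xu [5] recover equilibrium gradients from local perturbations under a specified market structure. The closest work is [1], whose target we keep. Its limits concern one schedule and one exponential response. We know of no earlier optimization over schedules under an isolation budget.

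**Long-Term Effects.** Hohnhold et al. [6] treat viewers for a long time and then measure what they have learned. Our aging step uses that idea for the corpus. Surrogate indices [7] instead import a relation between short and long outcomes from other data.

**Extrapolation Designs.** Cortez, Eichhorn, and Yu [8] extrapolate in the treated share of a network whose interactions have bounded order. We extrapolate in the intensity of isolation, with unbounded order and with schedules that may vary in time. Our weights come from the modulus duality of Donoho [9], and our sample allocation follows Hoel and Levine [10]. Harmonic measure is the classical exponent of analytic continuation [11]. It also governs extrapolation beyond covariate overlap [12].

**Adjacent Lines.** Backward trees are a standard representation of mean-field systems [13]. Nacu and Peres [14] link exponential tails in the number of coin tosses to analyticity. Theorem 2 uses Levinson's uniqueness theorem [15] and Ingham's product construction [16].

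## 3 The Experiment and Its Ecosystem

### 3.1 Experiments Under an Isolation Budget

A *pair* consists of a treated cell and a matched control cell. Each is a large population of creators and viewers. The pair follows a schedule $(u_t,\theta_t)$, which is zero for $t\le0$.

The switches $u_t=(u_t^c,u_t^v)\in\{0,1\}^2$ apply the treatment to the creators and viewers of the treated cell. The intensity $\theta_t\in[0,1]$ applies to both cells. Each encounter in period $t$ stays inside the cell with probability $\theta_t$. Otherwise the partner comes from the untreated platform outside. One-sided ablations have $\theta_t=0$, and co-diversion has $\theta_t=1$.

Let $y_t$ be the difference in mean outcome between the cells. A *reading* of a pair in period $t$ returns $y_t$ plus independent $N(0,\sigma^2)$ noise.

**Definition 1 (Budgeted experiment).** An experiment opens any number of pairs, runs for any finite time, and takes at most $M$ readings. Its choices may be randomized and may depend on earlier readings. Every pair must satisfy
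$$\sum_t\theta_t\le I .$$

This is the noise model of [1], where $N$ users per arm observed for $T$ periods give $M=NT$ readings. Effects are scaled to lie in $[-1,1]$. Throughout, $I>0$, $\sigma\ge1$, and $s=\sigma/\sqrt M\le1$.

### 3.2 An Encounter Model

**Histories.** A viewer's outcome depends on some past encounters with creators. Those creators depend on their own past encounters, and so on. We call this ancestry, with all its randomness, the *history* $\xi$. Its law does not depend on the schedule. It contains a finite number $n$ of encounters, at lags $d_1,\dots,d_n\ge0$. Given $\xi$, the indicators $Z_i$ that these encounters stayed in the cell are independent Bernoulli$(\theta_{t-d_i})$ variables. The contrast is
$$y_t=\mathbb E\,\varphi(\xi;\,u_t,u_{t-1},\dots;\,Z_1,\dots,Z_n),$$
where $\varphi$ is any measurable function with $|\varphi|\le1$ that vanishes when $u\equiv0$. The experimenter knows neither $\varphi$ nor the law of $\xi$, and does not observe histories.

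**Total value.** Let $y(T,H)$ be the contrast in period $T$ when both switches are on from period 1, with full isolation in the last $H$ periods and none before. The target is
$$\Delta=\lim_{T\to\infty}y(T,T).$$
In the notation of [1], this is $\Delta_{\rm direct}+\Delta_{\rm corpus}$.

**Definition 2 (Ecosystem class).** Fix nonincreasing sequences $a,b,c$ tending to zero, with $a(0)=1$. The class contains all ecosystems satisfying
$$\mathbb P(n\ge j)\le a(j)\qquad(j\ge0),\tag{A1}$$
$$|y(T,H)-\Delta|\le b(H)+c(T)\qquad(1\le H\le T).\tag{A2}$$
Its minimax error is $\mathrm{Err}(I,M)=\inf\sup\mathbb E|\hat\Delta-\Delta|$. The infimum is over budgeted experiments and estimators, and the supremum is over the class.

The sequence $c$ measures how long treatment takes to settle. The sequence $b$ measures how long a treated cell remembers that it was not isolated. We call the class *geometric* if
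$$a(j)=\min\{1,K\rho^j\},\qquad b(H)=K(1-\omega)^H,$$
for some $K\ge1$ and $\rho,\omega\in(0,1)$.

**Proposition 1 (Ecosystems covered).** After scaling the outcome, the model includes the following.

(i) *The supply and corpus recursions of* [1], with a share $\theta_t$ of organic consumption drawn from the cell's own corpus. Here $n\le1$ and $b\equiv0$.

(ii) *Linear feedback.* Let $z_t=(A+\theta_tB)z_{t-1}+Lu_t$ and $y_t=\gamma^\top z_t$, in any finite dimension, with $z_0=0$. If $|A|+|B|$ has spectral radius below one, the system lies in a geometric class. Absolute values are entrywise.

(iii) *Nonlinear agents.* Give every creator and viewer an arbitrary hidden state, and let outcomes lie in $[0,1]$. In each period, with probability $\nu$ the state is redrawn from a law depending on $u_t$. With probability $R\nu$ it is updated from itself, $u_t$, and a partner's previous state. Otherwise it is updated from itself and $u_t$. The update rules are arbitrary. If $0<R<1$, the system lies in the geometric class with $K=2$, $\rho=4R/(1+R)^2$, and $\omega=(1-R)\nu$.

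Cases (ii) and (iii) allow viewer feedback and crowd-out, which [1] leaves outside its recursions.

## 4 Isolation and Measurability

### 4.1 What the Best Design Is

If isolation has a constant intensity $\theta$ over a final window, the contrast is a function of $\theta$. The possible *response curves* form the set $\mathcal F$ of functions
$$F(\theta)=\mathbb E\,g(n,S),\qquad S\mid n\sim\mathrm{Bin}(n,\theta),$$
where $|g|\le1$ and $n$ satisfies (A1). Define
$$V(x,s)=\max\{F(1):F\in\mathcal F,\ |F|\le s\text{ on }[0,x]\}.$$
A window of length $H$ permits intensities up to $x_H=\min\{1,I/H\}$. A longer window reduces the memory error but requires more extrapolation. The best compromise is
$$\Phi=\min_{H\ge1}\ \max\{V(x_H,s),\,b(H)\}.$$

**The design.** Take a minimizing $H$ and any $T\ge H$ with $c(T)\le\Phi$. Lemma 1 supplies intensities $\theta^{(j)}\in[0,x_H]$ and weights $w_j$ from a convex program.

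1. **Age.** Turn on both switches in every pair from period 1 through $T$.
2. **Dilute.** Isolate pair $j$ only during the last $H$ periods, at intensity $\theta^{(j)}$.
3. **Extrapolate.** In period $T$, assign each reading independently to pair $j$ with probability $|w_j|/\|w\|_1$. Multiply it by $\|w\|_1\operatorname{sign}(w_j)$ and report the average as $\hat\Delta$. If $w=0$, report zero.

**Theorem 1 (Even dilution is optimal).** For every class in Definition 2,
$$\frac{\Phi}{12}\le\mathrm{Err}(I,M)\le6\Phi .$$
The design above attains the upper bound with at most $J=\min\{j\ge1:a(j)\le s\}$ pairs. The interval $\hat\Delta\pm\bigl(4+2\sqrt{\log(2/\alpha)}\bigr)\Phi$ has coverage at least $1-\alpha$ throughout the class.

Conversely, the class contains two ecosystems with values $\pm\delta$, where $\delta\ge\Phi/6$, such that every budgeted experiment gets the sign wrong with probability at least $1/4$ in one of them.

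*Proof sketch.* Duality turns the definition of $V$ into weights with small bias and variance. For the converse, let viewers remember videos from uniformly random dates in a window. Every schedule then reveals a single response curve, at an argument no larger than $x_H$. The window and curve can be chosen to respect (A2). See Appendix A.2.

The sequence $c$ does not appear in $\Phi$. It affects only the calendar length. In the model of [1], $b\equiv0$, so $I=1$ gives $\Phi=\sigma/\sqrt M$ at every turnover rate.

When $b>0$, aging alone is insufficient.

**Proposition 2 (One spell is not enough).** Let $I$ be an integer, and confine each pair's isolation to $I$ consecutive periods. For every $M$, and with any amount of aging and follow-up, the worst-case error is at least $\min\{a(2),b(I)\}$.

*Proof.* Let $p=\min\{a(2),b(I)\}$. With probability $p$, give the history two encounters, at lags $0$ and $I$, and set $\varphi=\pm Z_1Z_2u^c_tu^c_{t-I}$. Otherwise set $n=0$ and $\varphi=0$. Then $y(T,H)$ is zero for $H\le I$ and equals $\Delta=\pm p$ for $H>I$. Both assumptions hold. No spell contains both $t$ and $t-I$, so the two signs produce the same law of data. ∎

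### 4.2 What a Small Budget Identifies

**Theorem 2 (Identification threshold).** Fix $I>0$, and suppose $b(H)>0$ for all $H$. Then $\mathrm{Err}(I,M)\to0$ as $M\to\infty$ if and only if
$$\sum_{j\ge1}\frac{\sqrt{\log(1/a(j))}}{j^{3/2}}=\infty.\tag{1}$$
The sum counts as infinite if some $a(j)$ is zero. Sufficiency holds for every $b$.

*Proof sketch.* A history with $n$ encounters damps frequency $v$ in the response curve by roughly $e^{-v^2/n}$. Balancing this against $a(n)$ gives the Fourier decay of the class. Condition (1) says exactly when that decay prevents a nonzero curve from vanishing on an interval. See Appendix A.3.

The criterion does not involve the budget or the timescale. Either every positive budget identifies $\Delta$ over the class, or no finite budget does. Geometric classes satisfy (1). A tail $\exp(-j/\log^pj)$ satisfies it exactly when $p\le2$. A tail $\exp(-j^{0.99})$ does not.

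### 4.3 What a Small Budget Costs

In a geometric class, the horizon prescribed for accuracy $\varepsilon$ by [1, Corollary 1] is
$$t_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1/(1-\omega))}.$$
With about that much isolation, order $\sigma^2\varepsilon^{-2}$ readings suffice. We now price smaller budgets.

Consider the ellipse with foci at no isolation and full isolation,
$$\Omega_\rho=\{z\in\mathbb C:|z|+|1-z|<1/\rho\}.$$
For $0<x<1$, let $U_{\rho,x}$ be harmonic on $\Omega_\rho\setminus[0,x]$, with boundary values one on $[0,x]$ and zero on $\partial\Omega_\rho$. Put $h_\rho(x)=U_{\rho,x}(1)$. This is the probability that planar Brownian motion started at 1 hits $[0,x]$ before leaving the ellipse. Let $g_\rho>0$ be the Green function of the ellipse between its foci, normalized to have singularity $\log(1/|z|)$.

**Theorem 3 (Exchange law for isolation and sample size).** Fix $\rho$, $K$, and $x_0<1$. For the geometric class, let $M^*(\varepsilon,I)$ be the least $M\ge\sigma^2$ with $\mathrm{Err}(I,M)\le\varepsilon$. As $\varepsilon\to0$,
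$$M^*(\varepsilon,\,x\,t_\varepsilon)=\sigma^2\,\varepsilon^{-(2+o(1))/h_\rho(x)},$$
uniformly over $0<x\le x_0$, $0<\omega\le1/2$, $\sigma\ge1$, and $c$. Moreover, $h_\rho(x)\sim g_\rho/\log(1/x)$ as $x\to0$.

*Proof sketch.* Response curves extend holomorphically to $\Omega_\rho$. Conversely, Cauchy's formula turns holomorphic functions on this ellipse into response curves. Hence $V(x,s)$ has exponent $h_\rho(x)$, and Theorem 1 selects $H\sim t_\varepsilon$. See Appendix A.4.

**Corollary 1 (A fixed cap permits any accuracy).** Under the conditions of Theorem 3, if $\varepsilon\to0$ and $I/t_\varepsilon\to0$, then
$$M^*(\varepsilon,I)=\sigma^2\,(t_\varepsilon/I)^{(2+o(1))\log(1/\varepsilon)/g_\rho}.$$
For fixed $I$, $\omega$, and $\sigma$,
$$\mathrm{Err}(I,M)=\exp\Bigl(-\bigl(\tfrac12g_\rho+o(1)\bigr)\frac{\log M}{\log\log M}\Bigr).$$

*Proof.* Substitute the asymptotic for $h_\rho$. For fixed $I$ and $\omega$, $\log(t_\varepsilon/I)\sim\log\log(1/\varepsilon)$. Invert the resulting relation, using monotonicity of the error in $M$. ∎

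The lower bounds so far range over a whole class. A power of the turnover time, with degree proportional to $\log(1/\varepsilon)$, is already necessary for simple Markov agents.

**Proposition 3 (The price for Markov agents).** For every $k\ge1$, error below $\frac12\bigl(R/(1+R)\bigr)^k$ over the systems of Proposition 1(iii) requires
$$M>\frac{\sigma^2(k!)^2}{4\,(R\nu I)^{2k}}.$$

The proof is in Appendix A.5. Table 1 collects the regimes.

**Table 1.** Worst-case error at a fixed budget as the sample grows.

| Ecosystem class | Designs allowed | Error |
|---|---|---|
| $b\equiv0$, as in [1] | All, with $I\ge1$ | Order $M^{-1/2}$ |
| Geometric | All | $M^{-(g_\rho/2+o(1))/\log\log M}$ |
| Condition (1) holds | All | Tends to zero |
| Condition (1) fails and $b>0$ | All | Bounded away from zero |
| $a(2)>0$ and $b(I)>0$ | One spell per pair | Bounded away from zero |

## 5 Discussion

**Implications for Practice.**

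1. **Treat first and isolate last.** A long creator ablation has already built treated and control corpora. Co-diverting its arms at the end uses that investment.
2. **Spread the budget when audience feedback is slow.** A spell misses influence that requires two encounters far apart in time. Dilution gives such paths a positive probability.
3. **Compute the price before launch.** If $a(k)>0=a(k+1)$, response curves are polynomials of degree at most $k$. Chebyshev's extremal inequality then gives $V(x,s)=s\,T_k(2/x-1)$ for small $s$, where $T_k$ is the Chebyshev polynomial. Spreading 21 days over 63 multiplies the noise by 5 when $k=1$ and by 49 when $k=2$.

**Limitations.** The results are theoretical and use the large-cell, Gaussian-noise approximation of [1]. The envelopes $a,b,c$ are assumptions, and the finite confidence interval depends on them. We read the cap as a limit on each user's cumulative isolation. Total isolated traffic can exceed that of a long experiment on fewer users. Finally, the target is the effect under permanent co-diversion. An interaction between treatment and catalog size [2] can separate it from the launch effect.

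## 6 Conclusion

Waiting for a corpus and isolating its users are separate costs. Under a cap on the second, aging followed by even dilution is optimal up to a constant among adaptive experiments. The tail of the number of influential encounters decides whether the long-run value can be recovered. For geometric tails, any positive budget suffices, and Theorem 3 gives the exponent of the required sample size.

## References

[1] Y. Shen, Y. Yan, W. Li, and C. Zhu. Content exploration beyond the feed: Creator supply and the shared corpus. arXiv:2608.29430, 2026.

[2] Y. Shen, Y. Yan, W. Li, and C. Zhu. The price of isolation: Estimating the ecosystem cost of symmetric two-sided A/B testing. arXiv:2608.04432, 2026.

[3] R. Johari, H. Li, I. Liskovich, and G. Weintraub. Experimental design in two-sided platforms: An analysis of bias. *Management Science*, 2022.

[4] Y. Su et al. Long-term value of exploration: Measurements, findings and algorithms. *WSDM*, 2024.

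[5] S. Wager and K. Xu. Experimenting in equilibrium. *Management Science*, 2021.

[6] H. Hohnhold, D. O'Brien, and D. Tang. Focusing on the long-term: It's good for users and business. *KDD*, 2015.

[7] S. Athey, R. Chetty, G. Imbens, and H. Kang. The surrogate index. NBER Working Paper 26463, 2019.

[8] M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022. See also arXiv:2405.05119.

[9] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[10] P. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics*, 1964.

[11] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] Extrapolation beyond overlap: Minimax risk and model sensitivity. arXiv:2612.45279.

[13] T. Mach, A. Sturm, and J. Swart. Recursive tree processes and the mean-field limit of stochastic flows. *Electronic Journal of Probability*, 2020.

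[14] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[15] N. Levinson. *Gap and Density Theorems*. American Mathematical Society, 1940.

[16] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

## Appendix A: Supporting Lemmas and Proofs

**Appendix roadmap.** Section A.1 verifies the examples. Sections A.2–A.4 prove the three theorems. Section A.5 treats Markov agents.

### A.1 Ecosystem representations

*Proof of Proposition 1.* (i) Each creator population follows its own recursion whether or not it is isolated. Take one encounter at lag zero. Let $\varphi$ be the direct effect plus $Z_1$ times the value of the current corpus gap. Then $y(T,H)$ does not depend on $H$, and $c(T)$ bounds the part of the gap not yet expressed.

(ii) Iterate the recursion and expand $y_t$ into scalar paths. Each path starts from an input and uses an entry of $A$ or $B$ at each step. The absolute weights sum to $|\gamma|^\top(\mathrm{Id}-|A|-|B|)^{-1}|L|\mathbf1$. Scale this sum to one, and draw $\xi$ from the absolute weights.

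The encounters are the path's $B$-steps. Let $\varphi$ be its sign times its input times $\prod_iZ_i$. For $\rho$ near one, $|A|+|B|/\rho$ has spectral radius below one, so $\mathbb E\rho^{-n}<\infty$. This gives (A1). The path length also has a geometric tail. Paths lying within the last $H$ periods contribute equally to $y(T,H)$ and $\Delta$, which gives (A2).

(iii) Trace a state backward as if all encounters were in the cell. In each period, a lineage ends with probability $\nu$, splits with probability $R\nu$, and otherwise continues. Let $\xi$ contain this tree, the update randomness, and an independent outside partner for every split. The indicator $Z_i$ selects the in-cell or outside partner.

Explore lineages one at a time until each splits or ends. These are independent trials with split probability $p=R/(1+R)<1/2$. If the first $2j$ trials contain fewer than $j$ splits, the tree has ended. Chernoff's bound gives
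$$\mathbb P(n\ge j)\le\mathbb P(\mathrm{Bin}(2j,p)\ge j)\le(4p(1-p))^j=\rho^j.$$
The expected number of lineages after $H$ periods is $(1-\omega)^H$. If none remains, earlier inputs do not matter. Hence $|y(T,H)-\Delta|\le2(1-\omega)^H$. ∎

### A.2 The optimal design

Equivalently to its definition, $\mathcal F$ consists of the series
$$F=\sum_{n\ge0}P_n,\qquad P_n(\theta)=\sum_{l=0}^np_{n,l}\binom nl\theta^l(1-\theta)^{n-l},$$
whose real coefficients satisfy
$$\sum_{n\ge j}p_n\le a(j)\quad(j\ge0),\qquad p_n=\max_l|p_{n,l}|.\tag{2}$$
To recover a law of $n$, give each $n\ge1$ mass $p_n$ and put the rest at zero.

The coefficient set is compact in the product topology, and the tails are uniformly small. So $\mathcal F$ is convex, symmetric, and compact in $C[0,1]$. It contains the constant $s$, so $V(x,s)\ge s$ and $\Phi\ge s$. The value $V(x_H,s)$ is nondecreasing in $H$ and eventually exceeds $b(H)$. Thus the minimum defining $\Phi$ is attained.

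**Lemma 1 (Weights).** Let $\mathcal F_J$ consist of the series in (2) with $p_n=0$ for $n\ge J$. For $0<x\le1$, there are at most $J$ points $\theta^{(j)}\in[0,x]$ and weights $w_j$ such that
$$\max_{F\in\mathcal F_J}\Bigl|F(1)-\sum_jw_jF(\theta^{(j)})\Bigr|+s\|w\|_1\le V(x,s).$$

*Proof.* Give the polynomials of degree below $J$ the supremum norm on $[0,x]$. For a linear functional $\ell$ on this space, put
$$Q(F,\ell)=F(1)-\ell(F)+s\|\ell\|.$$
The infimum over $\ell$ is $F(1)$ if $\|F\|\le s$, and $-\infty$ otherwise. The set $\mathcal F_J$ is compact and convex, and $Q$ is continuous, affine in $F$, and convex in $\ell$. The minimax theorem gives $\inf_\ell\max_FQ\le V(x,s)$. The infimum is attained because $\max_FQ\ge s\|\ell\|$.

The dual unit ball is the convex hull of the signed evaluations at points of $[0,x]$. By Carathéodory's theorem in a supporting hyperplane, each boundary point is a convex combination of at most $J$ of them. This represents the minimizing $\ell$ with $\|w\|_1=\|\ell\|$. Symmetry of $\mathcal F_J$ supplies the absolute value. ∎

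*Upper bound in Theorem 1.* Each pair spends at most $Hx_H\le I$. Let $F(\theta)$ be the contrast in period $T$ when the final window has intensity $\theta$.

Only the $n'\le n$ encounters with lag below $H$ can be in the cell. Given $\xi$, the number that are is $\mathrm{Bin}(n',\theta)$. Given that number, their positions have a law free of $\theta$. Averaging $\varphi$ therefore shows that $F\in\mathcal F$. Also $F(1)=y(T,H)$.

Truncating $F$ to $\mathcal F_J$ changes it by at most $a(J)\le s$ on $[0,1]$. This adds at most $s+s\|w\|_1$ to the bias. Lemma 1 and (A2) give
$$|\mathbb E\hat\Delta-\Delta|\le V(x_H,s)+s+b(H)+c(T)\le4\Phi.$$
Each signed reading is a variable in $[-1,1]$ plus independent Gaussian noise. Thus $\hat\Delta-\mathbb E\hat\Delta$ is sub-Gaussian with variance proxy
$$\|w\|_1^2(1+\sigma^2)/M\le2s^2\|w\|_1^2\le2\Phi^2.$$
The mean error is at most $(4+\sqrt2)\Phi<6\Phi$. The tail bound $2e^{-t^2/(4\Phi^2)}$ gives the confidence interval. ∎

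**Lemma 2 (Two ecosystems).** Suppose two ecosystems have values $\pm\delta$ and contrasts $\pm y_t$, with $|y_t|\le s/2$ under every schedule within the budget. Every experiment has worst-case error at least $\delta/2$ over the two. If $\delta>0$, its worst-case probability of a wrong sign is at least $1/4$.

*Proof.* Given the past, the experimenter's choices have the same law in both ecosystems. Each reading adds at most $s^2/(2\sigma^2)=1/(2M)$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality bound total variation by $1/2$. The two laws therefore share mass at least $1/2$. On that common part, $|\hat\Delta-\delta|+|\hat\Delta+\delta|\ge2\delta$, and the reported sign is wrong for one ecosystem. ∎

*Lower bound in Theorem 1.* Let $H$ be the first integer with $b(H)\le V(x_H,s)$. The definition of $\Phi$ gives
$$\Phi\le V(x_H,s),\qquad\text{and}\qquad\Phi\le b(H-1)\ \text{ if }H>1.\tag{3}$$

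Let $F$ attain $V(x_H,s)$. For $\kappa\in[0,1]$, the curves $\pm F(\kappa\theta)$ belong to $\mathcal F$, by keeping each binomial success with probability $\kappa$. They are also bounded by $s$ on $[0,x_H]$. Hence $|F(\kappa)|\le F(1)$. After scaling down, we may assume
$$F(1)=\Phi,\qquad|F|\le\Phi\text{ on }[0,1],\qquad|F|\le s\text{ on }[0,x_H].$$

Write $F(\theta)=\mathbb Eg(n,S)$. Draw $n$ from this law and draw the lags independently and uniformly from $\{0,\dots,H-1\}$. Define two ecosystems by
$$\varphi=\pm\tfrac14\Bigl[g\Bigl(n,\sum_iZ_iu^c_{t-d_i}\Bigr)-g(n,0)\Bigr].$$
A viewer here responds to how many of $n$ remembered videos came from treated creators. Given $n$, the summands are independent Bernoulli variables with mean
$$\bar\theta_t=\frac1H\sum_{d=0}^{H-1}\theta_{t-d}u^c_{t-d}.$$
Therefore $y_t=\pm\frac14[F(\bar\theta_t)-F(0)]$. Every schedule within the budget has $\bar\theta_t\le x_H$, so $|y_t|\le s/2$. The values are $\pm\delta$ with $\delta=\frac14[F(1)-F(0)]\ge(\Phi-s)/4$.

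Assumption (A1) holds by construction. For (A2), an isolation window $H'\ge H$ gives $y(T,H')=\Delta$. If $H'<H$, then (3) gives
$$|y(T,H')-\Delta|=\tfrac14|F(H'/H)-F(1)|\le\Phi/2\le b(H').$$

The class also contains the direct effects $y_t=\pm(s/2)u_t^v$, with $n=0$ and $\delta=s/2$. Since $\max\{(\Phi-s)/4,\,s/2\}\ge\Phi/6$, Lemma 2 completes the proof. ∎

### A.3 The identification threshold

We use the following form of the Cartwright–Levinson theorem [15].

*Let $G$ be continuous and $2\pi$-periodic. Suppose $|\hat G(k)|\le Ce^{-\Lambda(k)}$ for $k\ge1$, where $\Lambda$ is nonnegative and nondecreasing and $\int_1^\infty\Lambda(v)v^{-2}dv=\infty$. If $G$ vanishes on an interval, then $G\equiv0$.*

*Proof of Theorem 2.* Compactness gives $V(x,s)\downarrow V(x,0)$ as $s\downarrow0$. If $V(x,0)=0$ for every $x>0$, then $\limsup_M\Phi\le b(H)$ for every $H$, so $\Phi\to0$. If $V(x,0)>0$ for every $x<1$, choose an integer $H_0>I$. Then, for every $M$,
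$$\Phi\ge\min\{V(I/H_0,0),\,b(H_0)\}>0.$$
By Theorem 1, it suffices to prove the first alternative when (1) holds and the second when it fails.

If some $a(j)=0$, all response curves are polynomials and the first alternative holds. Otherwise let $\psi(j)=\log(1/a(j))$, interpolated linearly. For $v>0$, define $\mu(v)$ and $\lambda(v)$ by
$$\mu\,\psi(\mu)=v^2,\qquad\lambda=\psi(\mu)=v^2/\mu.$$
Both are continuous and nondecreasing. Tonelli's theorem gives
$$\int_1^\infty\frac{\lambda(v)}{v^2}dv=\int_1^\infty\frac{dv}{\mu(v)}=\int_{\mu(1)}^\infty\frac{\sqrt{t\psi(t)}-1}{t^2}dt.\tag{4}$$
So (1) is equivalent to divergence of (4).

**Divergence.** Suppose $F\in\mathcal F$ vanishes on $[0,x]$, and put $G(z)=F(\sin^2(z/2))$. For complex $\theta$,
$$|P_n(\theta)|\le p_n(|\theta|+|1-\theta|)^n.\tag{5}$$
At $\theta=\sin^2(z/2)$, we have $|\theta|+|1-\theta|=\cosh(\operatorname{Im}z)\le e^{(\operatorname{Im}z)^2/2}$.

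For $k,n\ge1$, shift the Fourier integral to $\operatorname{Im}z=-k/n$. The $k$th coefficient of $P_n(\sin^2(z/2))$ then has modulus at most $p_ne^{-k^2/(2n)}$. Splitting the sum at $n=\mu(k)$ gives
$$|\hat G(k)|\le e^{-k^2/(2\mu(k))}+e^{-\psi(\mu(k))}\le2e^{-\lambda(k)/2}.$$
Since $G$ vanishes near zero, the cited theorem gives $F(1)=G(\pi)=0$.

**Convergence.** The tail of $\int\sqrt{\psi(t)}\,t^{-3/2}dt$ beyond $t$ is at least $2\sqrt{\psi(t)/t}$. Hence $\psi(t)/t\to0$ and $\mu(v)/v\to\infty$. Choose $v_0\ge1$ with $\mu(v)\ge12v$ for $v\ge v_0$.

For real $v$, set $v'=\max\{|v|,v_0\}$, $m=\mu(v')/12$, and $r=\sqrt{m^2+v^2}$. Then
$$r-m\le\frac{v^2}{2m}\le6\lambda(v'),\qquad r\le\sqrt2\,m\le\mu(v')/8.$$
The identity
$$e^{iv\theta}=e^{-m}\sum_{n\ge0}\frac{\bigl((m+iv)\theta+m(1-\theta)\bigr)^n}{n!}$$
is a series of the form used in (2), with complex coefficients and $p_n=e^{-m}r^n/n!$. Its tail from $j$ is $e^{r-m}\,\mathbb P(\mathrm{Poisson}(r)\ge j)$.

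If $j\ge\mu(v')$, this probability is at most $(er/j)^j\le e^{-j}\le Ce^{-\psi(j)}$. If $j<\mu(v')$, it is at most $1\le e^{\lambda(v')-\psi(j)}$. In both cases, with $C\ge1$ independent of $v$ and $j$,
$$\sum_{n\ge j}p_n\le Ce^{7\lambda(v')}a(j).\tag{6}$$

We now use Ingham's construction. For $v\ge0$, let $\Lambda(v)=7\lambda(v')+2\log(1+v)$. For large integers $k$, define $v_k$ by $\Lambda(v_k)=k$. Convergence of (4) implies $\sum_k1/v_k<\infty$. Choose $k_0$ with $2\sum_{k\ge k_0}e/v_k<1-x$.

Add independent uniform variables on $[-e/v_k,e/v_k]$ for $k\ge k_0$. At frequency $v$, at least $\Lambda(|v|)-k_0$ factors of the characteristic function have modulus at most $1/e$. The sum therefore has a continuous density $\chi$ with
$$|\hat\chi(v)|\le e^{k_0}e^{-7\lambda(v')}(1+|v|)^{-2}.$$
Its support lies in an interval shorter than $1-x$. Translate it so that $\chi(1)>0$. It then vanishes on $[0,x]$.

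Insert the series for $e^{iv\theta}$ into the Fourier inversion formula for $\chi$, and take real parts of the coefficients. By (6), a small positive multiple of $\chi$ satisfies (2). Thus $V(x,0)>0$. ∎

### A.4 The exchange law

**Lemma 3 (The exponent).**

(i) $h_\rho(x)\log(1/x)\to g_\rho$ as $x\to0$.

(ii) Given $x_0<1$ and $\eta>0$, there are $q\in(1,1/x_0)$ and $\rho'\in(\rho,1)$ such that, for all $0<x\le x_0$,
$$h_{\rho'}(x/q)\ge\frac{h_\rho(x)}{1+\eta},\qquad h_\rho(qx)\le(1+\eta)h_\rho(x).$$

*Proof.* (i) Near the origin, the Green function satisfies $\mathcal G(z,y)=\log(1/|z-y|)+O(1)$. On $[0,x]$ we therefore have
$$\mathcal G(z,0)\ge\log(1/x)-C,\qquad\frac1x\int_0^x\mathcal G(z,y)\,dy\le\log(1/x)+C.$$
Both functions are harmonic off the slit and vanish on the ellipse. For small $x$, the maximum principle gives
$$\frac{x^{-1}\int_0^x\mathcal G(1,y)\,dy}{\log(1/x)+C}\le h_\rho(x)\le\frac{g_\rho}{\log(1/x)-C}.$$
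The numerator on the left tends to $g_\rho$.

(ii) If $\Omega_\rho\subset q\Omega_{\rho'}$, the maximum principle gives $U_{\rho,x}(z)\le U_{\rho',x/q}(z/q)$. Hence $h_\rho(x)\le U_{\rho',x/q}(1/q)$.

All functions $U_{\rho',y}$ with $\rho\le\rho'\le\sqrt\rho$ and $y\le x_0$ are positive and harmonic on a fixed disc centered at 1. For $q$ close to one, Harnack's inequality gives $U_{\rho',y}(1/q)\le(1+\eta)U_{\rho',y}(1)$ for all of them. Fix such a $q$. The set $\overline\Omega_\rho/q$ is compact in $\Omega_\rho$, so the required inclusion holds for some $\rho'\in(\rho,\sqrt\rho\,]$. This proves the first inequality. The same argument with $\rho'=\rho$ and with $qx$ in place of $x$ proves the second. ∎

**Lemma 4 (The modulus).** For a geometric class there is $\kappa=\kappa(\rho)>0$ such that, whenever $\rho<\rho'<1$, $0<x<1$, and $0<s\le1$,
$$\kappa\,s^{h_\rho(x)}\le V(x,s)\le\frac{K}{1-\rho/\rho'}\,s^{h_{\rho'}(x)}.$$

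*Proof.* By (5), every $F\in\mathcal F$ is holomorphic on $\Omega_\rho$ and bounded by $C=K/(1-\rho/\rho')\ge1$ on $\overline\Omega_{\rho'}$. If $|F|\le s$ on $[0,x]$, subharmonicity gives
$$\log|F|\le U_{\rho',x}\log s+(1-U_{\rho',x})\log C.$$
Evaluating at 1 proves the upper bound.

For the lower bound, first let $G$ be holomorphic on $\Omega_\rho$, continuous on its closure, real on $[0,1]$, and bounded by one. We claim that $(1-\rho)G\in\mathcal F$. For $\zeta\in\partial\Omega_\rho$, put
$$\alpha=\rho|\zeta|/\zeta,\qquad\beta=\rho|1-\zeta|/(1-\zeta).$$
Then $|\alpha|=|\beta|=\rho$ and $\alpha\zeta+\beta(1-\zeta)=1$. For $\theta\in[0,1]$ it follows that
$$\frac1{\zeta-\theta}=(\alpha-\beta)\sum_{n\ge0}\bigl(\alpha\theta+\beta(1-\theta)\bigr)^n.$$
Cauchy's formula represents $G$ with coefficients
$$p_{n,l}=\operatorname{Re}\frac1{2\pi i}\oint G(\zeta)(\alpha-\beta)\alpha^l\beta^{n-l}d\zeta.$$
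The ellipse has perimeter at most $\pi/\rho$, so $|p_{n,l}|\le\rho^n$. Multiplying by $1-\rho$ gives (2) and proves the claim.

Next map $\Omega_\rho\setminus[0,x]$ conformally onto an annulus $r<|w|<1$. Call the map $\Psi$, send the slit to the inner circle, and normalize by $\Psi(1)>0$. Then $|\Psi|=r^{U_{\rho,x}}$, so $\Psi(1)=r^h$ with $h=h_\rho(x)$. Uniqueness of the normalized map gives $\Psi(\bar z)=\overline{\Psi(z)}$.

Let $m$ be the least positive integer with $r^m\le s$, and set
$$G=\tfrac12\bigl(\Psi^m+r^{2m}\Psi^{-m}\bigr).$$
The map $\Psi$ extends continuously to the ellipse and to each side of the slit. Its two values at a slit point are conjugate and have modulus $r$. Thus $G$ has the same value, $\operatorname{Re}\Psi^m$, from both sides. By Morera's theorem it is holomorphic on all of $\Omega_\rho$.

This function is real on $[0,1]$, bounded by one on $\Omega_\rho$, and bounded by $s$ on the slit. Since $r^m\ge rs$, the claim gives
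$$V(x,s)\ge(1-\rho)G(1)\ge\tfrac12(1-\rho)\,r^hs^h.$$

It remains to bound $r^h$ below. The domain $\Omega_\rho$ lies in the ellipse $|z|+|z-x|<2/\rho$. That ellipse minus $[0,x]$ is conformal to an annulus of radius ratio $e^y$, where $\cosh y=2/(\rho x)$. Monotonicity of the conformal modulus gives $1/r\le e^y\le4/(\rho x)$. By Lemma 3(i) and $h\le1$, the product $h\log(1/r)$ is bounded over $0<x<1$. ∎

*Proof of Theorem 3.* Fix $\eta>0$, take $q,\rho'$ from Lemma 3, and write $h=h_\rho(x)$ and $I=xt_\varepsilon$. Since $\omega\le1/2$, we have $t_\varepsilon\ge\log_2(1/\varepsilon)$. Rounding a window to an integer is therefore negligible, uniformly in $\omega$.

For sufficiency, take $H=\lceil t_{\varepsilon/(6K)}\rceil$. Then $b(H)\le\varepsilon/6$. For small $\varepsilon$, we have $H\le qt_\varepsilon$ and so $x_H\ge x/q$. Lemmas 3 and 4 give $V(x_H,s)\le Cs^{h/(1+\eta)}$. By Theorem 1, the error is at most $\varepsilon$ once
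$$M\ge\sigma^2(6C/\varepsilon)^{2(1+\eta)/h}.$$

For necessity, suppose the error is at most $\varepsilon$. Then $\Phi\le12\varepsilon$. A minimizing window has $b(H)\le12\varepsilon$, so $H\ge t_{12\varepsilon}\ge t_\varepsilon/q$ for small $\varepsilon$. Hence $x_H\le qx$, and
$$12\varepsilon\ge V(qx,s)\ge\kappa s^{(1+\eta)h}.$$
Equivalently,
$$M\ge\sigma^2\bigl(\kappa/(12\varepsilon)\bigr)^{2/((1+\eta)h)}.$$

The constants do not depend on $x,\omega,\sigma$, or $c$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the exchange law. Lemma 3(i) gives the last assertion. ∎

### A.5 Markov agents

*Proof of Proposition 3.* Use states $\{\bot,0,1,\dots,k\}$ on both sides. A redraw gives state 0 if that side's switch is on, and $\bot$ otherwise. A partner in state $\bot$ passes on $\bot$. A partner in state $j$ passes on $\min\{j+1,k\}$. There are no other changes. The control cell and the outside platform remain at $\bot$.

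Let $\pi_t^j$ be the larger, over the two sides of the treated cell, of the fraction in states $j,\dots,k$. For $j\ge1$,
$$\pi_t^j\le\pi_{t-1}^j+R\nu\theta_t\,\pi_{t-1}^{j-1},\qquad\pi_t^0\le1.$$
Iteration gives
$$\pi_t^k\le(R\nu)^k\sum_{t_1<\dots<t_k}\theta_{t_1}\cdots\theta_{t_k}\le\frac{(R\nu I)^k}{k!}.$$
Under permanent treatment and isolation, the stationary equations give $\pi^0=1$ and $\pi^j=\frac R{1+R}\pi^{j-1}$.

Take the outcome to be the indicator of state $k$, or its complement. The two systems have opposite contrasts and values $\pm(R/(1+R))^k$. By Lemma 2, the stated accuracy requires $(R\nu I)^k/k!>s/2$. Substituting $s=\sigma/\sqrt M$ finishes the proof. ∎
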